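\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multidimensional Balanced Allocation against an Adaptive Adversary:\\ The Optimal Gap under Heavy Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two random choices per ball, the fullest of $n$ bins stays within $O(\ln\ln n)$ of the average, whatever the number $m$ of balls. We ask what remains of this when the balls are vectors in $[0,1]^D$, $D\ge2$, chosen by an adaptive adversary who sees all earlier placements but not the bins about to be sampled. The gap is the largest excess of a bin over the average, in any dimension and at any time. For such inputs we know of no earlier rule that improves on the $\sqrt{m/n}$ gap of random placement by more than logarithmic factors.

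We show that, among rules that may use the whole history, the optimal expected gap is
\[
\Theta\Big(\frac{\sqrt{m\,\min(n,D)\,\ln D}}{n}\Big)
\]
with absolute constants, once the load is heavy enough. The answer is the same for the $(1+\beta)$ choice process with $0<\beta\le1$, for $d\ge2$ choices, and for a free choice among all bins; put $\beta=1$ in the last two cases. Heavy enough means $m\ge n^2D^2\beta^{-2}\ln^4(n/\beta)$ if $D<n$, and $m\ge n\ln D$ if $D\ge n$. In fixed dimension a second choice therefore gains a factor of at least $\sqrt n$ in order, while for $D\ge n$ even a free choice gains only a constant. With a free choice our rule can be made deterministic.

For fixed $D\ge2$ and fixed $\beta<1$, we further show that the optimal expected gap of the $(1+\beta)$ choice process is $\Theta(\ln n+\sqrt m/n)$ for every $m\ge n\ln n$.
\end{abstract}

\section{Introduction}

Suppose that $m\ge n\ln n$ balls are placed one at a time into $n$ bins. If each ball goes to a uniformly random bin, the maximum load exceeds the average by $\Theta(\sqrt{m\ln n/n})$~\cite{RS}. Azar, Broder, Karlin and Upfal~\cite{ABKU} analyzed the greedy $d$-choice rule, which samples $d\ge2$ bins and uses the least loaded one. Berenbrink, Czumaj, Steger and V\"ocking proved that its gap does not grow with $m$.

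\begin{theorem}[\cite{BCSV}]
For every $m$, the greedy $d$-choice rule has maximum load at most $m/n+\ln\ln n/\ln d+O(1)$ with high probability.
\end{theorem}

A job often consumes several resources, and a document adds to the index of every word that it contains. This led Broder and Mitzenmacher~\cite{BM} to study balls that are vectors, with the populated dimensions chosen uniformly at random. Narang, Dutta and Bhattacherjee~\cite{NDB} asked what happens when $m\gg n$, when the populated dimensions have an arbitrary distribution, and when only a $\beta$ fraction of the balls gets a second choice.

We take these three extensions together and drop every assumption on the source of the balls. Each ball may depend on where the earlier ones went. This is the situation when clients react to the service that they receive, and it is the situation of every deterministic scheduler.

Adaptive inputs are usually set aside because of Spencer's argument for two bins~\cite{Sp77}. The adversary presents a vector orthogonal to the difference of the two loads, and the difference then grows like $\sqrt m$, just as under random placement. We show that this conclusion does not extend to the maximum load of many bins. When there are more bins than dimensions, choice remains powerful, and we determine by how much.

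\subsection{Probability Distribution for Bin Selection}

Let $n,D\ge2$. At step $t\le m$ the adversary, who knows everything that has happened so far, presents a ball $v=v(t)\in[0,1]^D$. We write $f\in[1,D]$ for a bound on $\|v\|^2$, such as the number of populated dimensions. One may always take $f=D$, and the lower bounds refer to that case. Unmarked norms are Euclidean.

After the ball is presented, the rule places it in an offered bin. The \emph{$d$-choice process} offers $d$ independent uniform bins. The \emph{$(1+\beta)$ choice process} offers two such bins with probability $\beta\in(0,1]$, and one otherwise. Under \emph{free choice} all bins are offered. The $d$-choice process with $d\ge2$ and free choice can both simulate $\beta=1$. The rule knows $m$ and may use the whole history.

Let $x_i^a(t)$ be the load of bin $i$ in dimension $a$ minus the average load in that dimension, and put
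\[
\Gap(t)=\max_{i,a}x_i^a(t),\qquad \Gap^*(m)=\max_{t\le m}\Gap(t),\qquad
\Delta=\frac{\sqrt{m\min(n,D)\ln D}}{n}.
\]
A bar denotes an average over the bins. In statements about one step, $\EE$ is conditional on the past and on the current ball, and a prime marks the value after the step.

\begin{lemma}\label{lem:bias}
For every \emph{bias} $b\in[-\beta/2,\beta/2]^n$, the $(1+\beta)$ choice process can select bin $i$ with probability $p_i=(1+b_i-\bar b)/n$.
\end{lemma}
\begin{proof}
When $i$ and $j$ are offered, take $i$ with probability $\frac12+\frac{b_i-b_j}{2\beta}$. Then
$p_i=\frac{1-\beta}{n}+\frac{2\beta}{n^2}\sum_j\big(\frac12+\frac{b_i-b_j}{2\beta}\big)$.
\end{proof}

Let $I$ be the selected bin, and call $\xi=e_I-p\in\RR^n$ the \emph{noise} of the step. Since $p_i\le2/n$,
\begin{equation}\label{eq:noise}
\EE\xi=0,\qquad \|\xi\|^2\le2,\qquad \EE\,\xi\xi^T\preceq\tfrac2n\,\mathrm{Id}.
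\end{equation}
The step adds $(\xi_i+(b_i-\bar b)/n)v$ to $x_i$. Hence
\begin{equation}\label{eq:y}
x_i=y_i-\bar y,\qquad\text{where}\quad y_i=\sum_{\text{steps}}\Big(\xi_i+\frac{b_i}{n}\Big)v .
\end{equation}
We use two standard facts. First,
\begin{equation}\label{eq:mgf}
\EE X=0\text{ and }|X|\le1\quad\Longrightarrow\quad \EE e^X\le e^{\EE X^2}.
\end{equation}
Second, by Ville's inequality a nonnegative supermartingale started at $u_0$ ever reaches $u$ with probability at most $u_0/u$. Apply this to $\Phi(t)+N(m-t)$. If $\Phi\ge0$, $\Phi(0)\le N$ and $\EE\Phi'\le\Phi+N$, we get
\begin{equation}\label{eq:ville}
\Pr\big[\max_{t\le m}\Phi(t)\ge u\big]\le 2Nm/u .
\end{equation}

\subsection{Summary of Key Results \& Techniques}

For $D<n$ and every $m$, we give a $(1+\beta)$ choice rule with
\[
\EE\,\Gap^*(m)=O\big(\Delta+D\sqrt f\,\beta^{-1}\ln^2(n/\beta)\big)
\]
(Theorem~\ref{thm:upper}). Under free choice the bound with $\beta=1$ holds deterministically (Corollary~\ref{cor:det}). For $m\ge\min(n,D)\ln D$, an adversary using real entries forces $\Gap^*(m)=\Omega(\Delta)$ even under free choice (Theorem~\ref{thm:lower}). These results give the optimal order in $m$, $n$ and $D$ in the range stated in the abstract. For fixed $D$, a second rule removes one logarithm from the additive term (Theorem~\ref{thm:fixed}), which is tight for fixed $\beta<1$ and $m\ge n\ln n$. Table~\ref{tab} compares these bounds with earlier ones.

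\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Process (adaptive balls)} & \textbf{Best Prior Bound} & \textbf{Our Bound}\\
\hline
$d$-choice, $D<n$ & $\tilde O(1+\sqrt{m/n})$ & $O(\Delta+D^{3/2}\ln^2n)$\\
Free choice, deterministic, $D<n$ & $\tilde O(1+\sqrt{m/n})$ & $O(\Delta+D^{3/2}\ln^2n)$\\
Any rule, $m\ge\min(n,D)\ln D$ & $\Omega(\sqrt m)$ for fixed $n$ & $\Omega(\Delta)$\\
\hline
$(1+\beta)$, $D<n$ & $\tilde O(1+\sqrt{m/n})$ & $O(\Delta+D^{3/2}\beta^{-1}\ln^2(n/\beta))$\\
$(1+\beta)$, fixed $D$ and $\beta<1$, $m\ge n\ln n$ & $\tilde O(\sqrt{m/n})$ & $\Theta(\ln n+\sqrt m/n)$\\
\hline
\end{tabular}
\caption{Bounds on the expected gap. The notation $\tilde O$ hides logarithmic factors.}\label{tab}
\end{table}

The upper bound starts from a count of dimensions. A ball can be orthogonal to fewer than $D$ independent imbalances, whereas the noise has $n-1$ degrees of freedom. We store noise in $n\times D$ matrices that are damped by linear feedback. If such a matrix receives only noise orthogonal to its own columns, its Gram matrix obeys a recursion that no adversary can exploit. A cascade of about $\log_2(n/D)$ matrices absorbs all but $2D$ dimensions of the noise. The adversary can aim the remainder at a few bins. Those bins then take slightly less than their share, and the cost is spread over all $n$ bins.

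This last step trades overload for underload, and the trade is unavoidable. The two-sided deviation from the average can always be forced to order $\sqrt{m/n}$ (Lemma~\ref{lem:under}).

The lower bound applies the orthogonality argument to about $\min(n,D)$ groups of bins at once. A penalized entropy potential keeps the groups from concentrating on the same dimensions. A few extra dimensions charge the rule for favouring groups on which the attack is currently weak.

\section{Related Work}

For scalar balls, the $(1+\beta)$ choice process has gap $\Theta(\ln n/\beta)$ when $\beta$ is bounded away from $0$ and $1$~\cite{PTW}. Under free choice, Graham's rule~\cite{Gr} keeps the gap at most $1$ for any weights in $[0,1]$. Our deterministic result can be read as a vector version of this bound.

Broder and Mitzenmacher~\cite{BM} obtain an $O(\ln\ln(nD))$ bound for uniformly random sparse balls under light load. Narang et al.~\cite{NDB} compare bins by the sum of their loads over all dimensions, and state expected gaps independent of $m$. For the maximum over dimensions, that statement cannot hold. Take $D=2$ and balls uniform on $\{e_1,e_2\}$. The sum rule ignores the contents of the balls, so in the fullest bin $x_i^1-x_i^2$ is a weighted sum of independent signs, with variance $\Omega(m/n)$. Since $x_i^1+x_i^2\ge0$ there, the expected gap is $\Omega(\sqrt{m/n})$. We take the problem from~\cite{NDB} and use none of its results.

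Online vector balancing has been studied mostly for random inputs~\cite{ANSV,BS,AT} and for oblivious adversaries~\cite{ALS,KRR,HPVX}, where logarithmic bounds are possible. For adaptive inputs the closest results are Spencer's tight bounds for two bins, including the factor $\sqrt{\ln D}$~\cite{Sp77,Sp94}. For a fixed number of bins the rate is $\Theta(\sqrt m)$; see~\cite{HPVX}. Benad\`e et al.~\cite{BKPP} obtain envy $\tilde O(\sqrt{m/n})$ in a related problem with $D=n$. If the balls come from a fixed finite set, there are bounds independent of $m$~\cite{Ba,CDE}, but for $\{0,1\}^D$ they are at least exponential in $D$.

Work on online vector scheduling~\cite{ACKS,MRT,IKKP} concerns the competitive ratio, which is $\Theta(\ln D/\ln\ln D)$. Its tools are random placement and exponential potentials, which give additive error $\tilde O(1+\sqrt{m/n})$.

Several of our ingredients have known sources. Linear feedback comes from the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS}, whose analysis needs an oblivious adversary. Steps orthogonal to selected directions are standard in offline discrepancy~\cite{BDG}. The trace exponential potential is due to Ahlswede and Winter~\cite{AW}, and penalties proportional to a variance appear in prediction with expert advice~\cite{CMS}. Appendix~\ref{app} uses the method of mixtures~\cite{Ro}.

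\section{Symmetric $d$-choice Process}\label{sec:d}

The $d$-choice process needs only the case $\beta=1$. We keep $\beta$ general because the proof is the same.

\subsection{Markov Chain Specification}

Assume $D<n$. We treat entries smaller than $1/m$ as zero, which changes the gap by at most $1$. Set
\[
\Lambda=6\ln(nm),\qquad L=\lceil\log_2(n/D)\rceil\le\Lambda,\qquad k_\ell=\lceil n/2^\ell\rceil,
\]
\[
\kappa=\frac{\beta^2}{576\,\Lambda^2fD},\qquad \rho=6\sqrt{D/\kappa}=\frac{144\,\Lambda D\sqrt f}{\beta},\qquad K=\frac{16}{\beta}+\frac1n\sqrt{\frac{mD}{\ln D}} .
\]
The state consists of matrices $Z_1,\dots,Z_L\in\RR^{n\times D}$ and a counter $c_i^{a,h}$ for every bin $i$, dimension $a$ and integer $0\le h\le\log_2m$. All start at zero. The \emph{threshold} of $c_i^{a,h}$ is $T_h=K(\ln D+h)$. A ball $v$ is handled as follows.

\begin{itemize}
\item Let $P_\ell$ be the orthogonal projection of $\RR^n$ onto the span of the columns of $Z_\ell$ and of the vectors $e_i$ indexing its $k_\ell$ longest rows. Put $s_i=\frac2n(P_L)_{ii}$.
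\item Put $w^{a,h}=2^hv^a$ if this number lies in $(\frac12,1]$, and $w^{a,h}=0$ otherwise. The counter $c_i^{a,h}$ \emph{signals} if $w^{a,h}>0$ and $c_i^{a,h}>T_h$. Let $g_i=1$ if some counter of bin $i$ signals, and $g_i=0$ otherwise.
\item Allocate the ball by Lemma~\ref{lem:bias} with
\[
b=-\kappa\sum_{\ell=1}^LZ_\ell v-nr,\qquad\text{where}\quad r_i=\frac{s_i}{K}+\frac{\beta g_i}{8n}.
\]
\item Split the noise. Put $\xi^{(0)}=\xi$, $\xi^{(\ell)}=P_\ell\xi^{(\ell-1)}$, $\eta^{(\ell)}=\xi^{(\ell-1)}-\xi^{(\ell)}$ and $\zeta=\xi^{(L)}$.
\item With $A=\mathrm{Id}-\frac\kappa n vv^T$, update
\[
Z_\ell'=Z_\ell A+\eta^{(\ell)}v^T,\qquad (c_i^{a,h})'=c_i^{a,h}+(\zeta_i-r_i)\,w^{a,h}.
\]
\end{itemize}
Since $\xi=\sum_\ell\eta^{(\ell)}+\zeta$ and $v^a=\sum_h2^{-h}w^{a,h}$, the vectors in~\eqref{eq:y} satisfy
\begin{equation}\label{eq:split}
y_i^a=\sum_\ell(Z_\ell)_{ia}+Y_i^a,\qquad Y_i^a=\sum_h2^{-h}c_i^{a,h}=\sum_{\text{steps}}(\zeta_i-r_i)v^a .
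\end{equation}
Define the potentials
\[
\Phi_\ell=\tr\exp\Big(\frac{Z_\ell^TZ_\ell-(16k_\ell/\kappa)\,\mathrm{Id}}{2f}\Big),\qquad
\Psi=\sum_{i,a,h}\exp\Big(\frac{\beta}{16}\big(c_i^{a,h}-T_h\big)\Big),\qquad \Pi=\Psi+\sum_\ell\Phi_\ell .
\]
If $\Pi$ reaches $e^\Lambda$, the rule \emph{aborts}: it freezes its state and places the remaining balls arbitrarily.

\subsection{Upper Bound On Gap}

We first check that the rule is well defined.

\begin{lemma}\label{lem:rows}
As long as the rule has not aborted, every row of every $Z_\ell$ has norm at most $\rho$, and $|b_i|\le\beta/2$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that the row bound holds before a step. Then
\[
|b_i|\le\kappa L\rho\sqrt f+\frac2K+\frac\beta8\le\frac\beta4+\frac\beta8+\frac\beta8 .
\]
The step multiplies each row by the contraction $A$. For the $k_\ell$ longest rows we have $\eta_i^{(\ell)}=0$, so these rows do not grow.

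Since $\Phi_\ell<e^\Lambda$, every eigenvalue of $Z_\ell^TZ_\ell$ is at most $16k_\ell/\kappa+2f\Lambda\le17k_\ell/\kappa$. The squared row norms thus sum to at most $17Dk_\ell/\kappa$. Any row outside the $k_\ell$ longest therefore has norm at most $\sqrt{17D/\kappa}$ before the step, and at most $\sqrt{17D/\kappa}+\sqrt{2f}\le\rho$ after it.
\end{proof}

\begin{lemma}\label{lem:var}
We have $\|\eta^{(\ell)}\|^2\le2$ and $\EE\|\eta^{(\ell)}\|^2\le8k_\ell/n$. Moreover $\EE\zeta=0$, $|\zeta_i|\le\sqrt2$, $\EE\zeta_i^2\le s_i\le2/n$, and $\bar s\le4D/n^2$.
\end{lemma}
\begin{proof}
Put $P_0=\mathrm{Id}$. The projections are determined before the bin is drawn. By~\eqref{eq:noise} and induction, $\xi^{(\ell)}$ has mean zero, squared norm at most $2$, and covariance at most $\frac2nP_\ell$. We have $k_\ell>D$ for $\ell<L$, and $k_L\le D$. So $P_{\ell-1}$ has rank at most $2k_{\ell-1}\le4k_\ell$, and $P_L$ has rank at most $2D$. Now take traces, using $\|\eta^{(\ell)}\|\le\|\xi^{(\ell-1)}\|$.
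\end{proof}

The next lemma is the reason that adaptivity does no harm to the matrices.

\begin{lemma}\label{lem:phi}
For every ball $v$ and every $\ell$, we have $\EE\Phi_\ell'\le\Phi_\ell+D$.
\end{lemma}
\begin{proof}
Drop the index $\ell$. Since $Z^T\eta=0$, there are no cross terms in
\[
Z'^TZ'=A\,Z^TZ\,A+\|\eta\|^2vv^T .
\]
Let $M=Z^TZ-(16k/\kappa)\mathrm{Id}$. From $\kappa f\le n$ we get $A^2\preceq\mathrm{Id}-\frac\kappa nvv^T$, and so
\[
M'\preceq AMA+U,\qquad U=\big(\|\eta\|^2-16k/n\big)vv^T .
\]
The trace exponential is monotone, and the Golden--Thompson inequality gives $\tr e^{X_1+X_2}\le\tr(e^{X_1}e^{X_2})$ for symmetric matrices. Hence
\[
\EE\Phi'\le\tr\big(e^{AMA/2f}\;\EE e^{U/2f}\big).
\]
Put $\theta=\|v\|^2/2f\le\frac12$. Since $e^u\le1+2u$ on $[0,1]$, Lemma~\ref{lem:var} gives $\EE e^{\theta\|\eta\|^2}\le e^{16\theta k/n}$. Thus $\EE e^{U/2f}\preceq\mathrm{Id}$.

Finally, let $M_+$ be the positive part of $M$. Then $AMA\preceq AM_+A$, and $AM_+A$ has the same eigenvalues as $M_+^{1/2}A^2M_+^{1/2}\preceq M_+$. Therefore $\tr e^{AMA/2f}\le\tr e^{M_+/2f}\le\Phi+D$.
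\end{proof}

It remains to bound $Y_i^a$ from above and $\bar Y^a$ from below. Let $N_i^{a,h}$ be the number of steps so far at which $c_i^{a,h}$ has signalled, and put
\[
B=\frac{\beta}{8n^2}\sum_{i,a,h}N_i^{a,h},\qquad W^a=-\sum_{\text{steps}}\Big(\bar\zeta+\frac{\bar s}{K}\Big)v^a,
\]
\[
\Omega=B+\frac{4K}{n}\sum_{i,a,h}e^{(c_i^{a,h}-T_h)/K},\qquad \Xi=\sum_ae^{W^a/K}.
\]

\begin{lemma}\label{lem:counters}
We have $\EE\Psi'\le\Psi+nDm$. The processes $\Omega$ and $\Xi$ are supermartingales, with $\Omega(0)\le7K$ and $\Xi(0)=D$.
\end{lemma}
\begin{proof}
Fix a counter $c$ of bin $i$, with threshold $T$ and current weight $w\in[0,1]$. For $0<\theta\le\frac12$, Lemma~\ref{lem:var} and~\eqref{eq:mgf} give
\begin{equation}\label{eq:one}
\EE e^{\theta(c'-T)}\le e^{\theta(c-T)}\exp\Big(\theta w\Big(\theta s_i-\frac{s_i}K-\frac{\beta g_i}{8n}\Big)\Big).
\end{equation}
Take $\theta=\beta/16$. If $c$ signals or $w=0$, the last factor is at most $1$, because $\theta s_i\le\beta/8n$. Otherwise $c\le T$ and the last factor is at most $2$. So each of the at most $nDm$ terms of $\Psi$ grows by at most $1$ in expectation.

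Now take $\theta=1/K$. The last factor in~\eqref{eq:one} is always at most $1$. If $c$ signals, it is at most $e^{-\beta/(16nK)}\le1-\beta/(32nK)$, and also $e^{(c-T)/K}\ge1$. The corresponding term of $\Omega$ then drops by at least $\beta/8n^2$ in expectation, which pays for the increase of $B$. Initially $\Omega\le4K\sum_he^{-h}\le7K$.

Finally, $\EE\bar\zeta^2\le\bar s$ by convexity. So~\eqref{eq:mgf} shows that each $e^{W^a/K}$ is a supermartingale.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $0<\beta\le1$. There is a $(1+\beta)$ choice rule such that, against every adaptive adversary,
\[
\EE\,\Gap^*(m)\le
\begin{cases}
C\big(\Delta+D\sqrt f\,\beta^{-1}\ln^2(n/\beta)\big)&\text{if }D<n,\\
C\,(\Delta+\ln D)&\text{if }D\ge n,
\end{cases}
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $D<n$, and put $N=LD+nDm\le2n^2m$. We have $\Pi(0)\le N$, and $\EE\Pi'\le\Pi+N$ by Lemmas~\ref{lem:phi} and~\ref{lem:counters}. By~\eqref{eq:ville}, the rule aborts with probability at most $2Nme^{-\Lambda}\le1/(4m)$. The gap never exceeds $m$, so this event contributes at most $\frac14$.

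Suppose that the rule does not abort. Then $c_i^{a,h}\le T_h+16\Lambda/\beta$ at all times, so
\[
Y_i^a\le2K(\ln D+1)+32\Lambda/\beta .
\]
By~\eqref{eq:split} and Lemma~\ref{lem:var},
\[
-\bar Y^a=W^a+\sum_{\text{steps}}\Big(\frac{2\bar s}{K}+\frac{\beta\bar g}{8n}\Big)v^a\le W^a+\frac{8Dm}{n^2K}+B .
\]
Combining these with~\eqref{eq:y} and Lemma~\ref{lem:rows}, and restoring the small entries, we obtain
\begin{equation}\label{eq:final}
\Gap^*(m)\le1+2L\rho+2K(\ln D+1)+\frac{32\Lambda}{\beta}+\frac{8Dm}{n^2K}+\max_{t,a}W^a(t)+B(m).
\end{equation}
Here $\EE B(m)\le\Omega(0)\le7K$. Ville's inequality for $\Xi$ gives $\Pr[\max W^a(t)\ge K(\ln D+u)]\le e^{-u}$, so this maximum has mean at most $K(\ln D+1)$. By the choice of $K$ and $\rho$,
\[
\EE\,\Gap^*(m)=O\big(\Delta+D\sqrt f\,\Lambda^2/\beta\big).
\]
If $m\le(n/\beta)^8$, then $\Lambda=O(\ln(n/\beta))$. Otherwise $\Lambda^2=O(m^{1/4})=O(\sqrt m\,\beta^2/n^2)$, and since $D\sqrt f\le n\sqrt D$, the second term is $O(\Delta)$.

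For $D\ge n$, place each ball uniformly at random. For $0<\theta\le1$, the sum $\sum_{i,a}\exp(\theta x_i^a(t)-\theta^2t/n)$ is a supermartingale by~\eqref{eq:mgf}. Hence $\EE\,\Gap^*(m)\le\theta m/n+(1+\ln(nD))/\theta$. Take $\theta=\min(1,\sqrt{n\ln D/m})$.
\end{proof}

\begin{corollary}[Deterministic Case]\label{cor:det}
Under free choice with $D<n$, a deterministic rule guarantees $\Gap^*(m)=O(\Delta+D\sqrt f\ln^2n)$ on every input.
\end{corollary}
\begin{proof}
Take $\beta=1$ and
\[
\Gamma=e^{-\Lambda}\big(\Pi+N(m-t)\big)+\frac{\Omega}{28K}+\frac{\Xi}{4D}.
\]
Then $\Gamma(0)\le\frac34$ and $\EE\Gamma'\le\Gamma$. Compute $p$ as before, but choose the bin $I$ that minimizes $\Gamma'$, and update with $\xi=e_I-p$. Then $\Gamma<1$ throughout. So the rule never aborts, $B\le28K$ and $W^a\le K\ln(4D)$. Now apply~\eqref{eq:final}.
\end{proof}

This rule is explicit: it evaluates $\Gamma$ at $n$ points per ball.

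\subsection{Lower Bound}

The adversaries of this subsection succeed with certainty, wherever the balls are placed. We begin with Spencer's argument, shifted so that the balls are nonnegative.

\begin{lemma}\label{lem:two}
For all $n,D\ge2$, an adversary can force $\Gap^*(m)>\sqrt m/(8n)$.
\end{lemma}
\begin{proof}
Use two dimensions. Let $G=\sqrt m/(8n)$ and $z=(nG,-nG)+\sum_{i\le n/2}x_i$. While the gap is at most $G$, the identity $\sum_ix_i=0$ gives $z\in[0,2nG]\times[-2nG,0]$. So there is a nonnegative unit vector $v$ orthogonal to $z$, and the adversary presents it.

The step adds $(1-\nu)v$ or $-\nu v$ to $z$, where $\nu=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. Thus $\|z\|^2$ grows by at least $\frac19$. If the gap stayed at most $G$, we would get $2n^2G^2+m/9\le8n^2G^2$, which is false.
\end{proof}

Now let $D\ge768$ and $m\ge\min(n,D)\ln D$. Put
\[
q=\lfloor D/3\rfloor\ge256,\qquad k=\min(n,\lfloor q/128\rfloor)\ge2,\qquad
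G=\frac{\sqrt{mk\ln q}}{300\,n},\qquad \lambda=\frac{k\ln q}{256\,nG}\le2 .
\]
Split the bins into $k$ groups whose sizes differ by at most one. The fraction $\nu_j$ of bins in group $j$ is at most $\min(2/k,2/3)$. The adversary uses $2q+k$ dimensions, and balls of the form
\[
v=\Big(\frac{\mathbf 1+w}{2},\ \frac{\mathbf 1-w}{2},\ \tau\Big),\qquad w\in[-1,1]^q,\quad\tau\in[0,1]^k .
\]
Let $X_j$ be the sum of $x_i$ over group $j$. Define $S_j\in\RR^q$ by $S_j^a=X_j^a-X_j^{q+a}$, and put $R=\sum_jX_j^{2q+j}$. A ball placed in group $J$ has the effect
\begin{equation}\label{eq:eff}
S_j'=S_j+(\mathbf 1_{j=J}-\nu_j)\,w,\qquad R'=R+\tau_J-\sum_j\nu_j\tau_j .
\end{equation}
The number $\sigma_j=X_j^a+X_j^{q+a}$ is the same for all $a\le q$, and $\sum_j\sigma_j=0$. If the gap is at most $G$, then $\sigma_j+|S_j^a|\le2\nu_jnG$. In that case
\begin{equation}\label{eq:box}
\sum_j\|S_j\|_\infty\le2nG\qquad\text{and}\qquad R\le nG .
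\end{equation}
For probability vectors $\pi_1,\dots,\pi_k$ on $\{1,\dots,q\}$, let $\KL(\pi_j)=\sum_a\pi_j^a\ln(q\pi_j^a)\ge0$. Define
\[
\Upsilon=\max_{\pi}\Big\{\lambda\sum_j\ip{\pi_j}{S_j}-\sum_j\KL(\pi_j)-(\ln q)\Big\|\sum_j\pi_j-\frac kq\mathbf 1\Big\|^2\Big\}.
\]
Initially $\Upsilon=0$.

\begin{lemma}\label{lem:step}
Suppose that the gap is at most $G$ and that $\Upsilon\ge0$. Then there are a ball and numbers $Q_1,\dots,Q_k\in[0,1]$ such that, if the ball is placed in group $J$,
\[
\Upsilon'\ge\Upsilon+\frac{\lambda^2Q_J}{72}\qquad\text{and}\qquad R'\ge R+\frac12-Q_J .
\]
\end{lemma}
\begin{proof}
Let $\pi$ attain the maximum. All its entries are positive, because $u\ln u$ has infinite slope at $0$. By~\eqref{eq:box} and $\Upsilon\ge0$, each of the two subtracted terms is at most $2\lambda nG=(k\ln q)/128$. Therefore
\begin{equation}\label{eq:pen}
\sum_j\KL(\pi_j)\le\frac{k\ln q}{128},\qquad \Big\|\sum_j\pi_j\Big\|^2\le\frac k{128}+\frac{k^2}q\le\frac k{64}.
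\end{equation}
Let $H_j=\{a:\pi_j^a>1/\ln q\}$. Outside $H_j$ we use $u\ln(qu)\ge u-1/q$. Since $q\ge256$, this gives
\[
\KL(\pi_j)\ge\pi_j(H_j)\big(\ln(q/\ln q)-1\big)\ge\tfrac12\pi_j(H_j)\ln q .
\]
Hence $\sum_j\pi_j(H_j)\le k/64$.

Let $w$ be an extreme point of the subset of $[-1,1]^q$ on which
\[
\sum_{a\in H_j}\pi_j^aw^a=\sum_{a\notin H_j}\pi_j^aw^a=0\qquad(1\le j\le k).
\]
There are $2k$ equations, so $F=\{a:|w^a|<1\}$ has at most $2k$ elements. By~\eqref{eq:pen} and Cauchy--Schwarz, $\sum_j\pi_j(F)\le k/\sqrt{32}$. Put
\[
Q_j=\sum_{a\notin H_j}\pi_j^a(w^a)^2,\qquad \tau_j=1-Q_j .
\]
Then $\tau_j\le\pi_j(H_j)+\pi_j(F)$, so $\sum_j\tau_j\le k/4$ and $\sum_j\nu_j\tau_j\le\frac12$. With~\eqref{eq:eff}, this proves the claim about $R$.

To bound $\Upsilon'$, replace $\pi_J$ by $\pi_J+\delta$, where $\delta^a=s\pi_J^aw^a\mathbf 1_{a\notin H_J}$ and $s=\lambda/12$. This is again a probability vector. At the old value of $S$, the first-order change of the objective vanishes because $\pi$ is an interior maximum. The loss is thus the relative entropy of $\pi_J+\delta$ with respect to $\pi_J$, plus $(\ln q)\|\delta\|^2$. It is at most
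\[
\sum_a\frac{(\delta^a)^2}{\pi_J^a}+(\ln q)\|\delta\|^2\le2s^2Q_J .
\]
Since $w$ is orthogonal to every $\pi_j$, passing from $S$ to $S'$ then adds $\lambda(1-\nu_J)\ip\delta w\ge\lambda sQ_J/3$. The net gain is at least $(\lambda s/3-2s^2)Q_J=\lambda^2Q_J/72$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n,D\ge2$ and $m\ge\min(n,D)\ln D$. Even under free choice, an adaptive adversary with balls in $[0,1]^D$ can force $\Gap^*(m)\ge c\Delta$, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
For $D<768$ use Lemma~\ref{lem:two}. Otherwise $G=\Omega(\Delta)$, and the adversary follows Lemma~\ref{lem:step} until the gap exceeds $G$. This keeps $\Upsilon\ge0$ and raises $72\Upsilon/\lambda^2+R$ by at least $\frac12$ per step. If the gap never exceeded $G$, then~\eqref{eq:box} and $\lambda\le2$ would give
\[
\frac m2\le\frac{144\,nG}{\lambda}+nG\le\frac{146\,nG}{\lambda}=\frac{146\cdot256}{300^2}\,m<\frac m2 .\qedhere
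\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{corollary}[Optimal Gap]
Let $n,D\ge2$ and $0<\beta\le1$. Suppose that $D<n$ and $m\ge n^2D^2\beta^{-2}\ln^4(n/\beta)$, or that $D\ge n$ and $m\ge n\ln D$. Then the optimal value of $\EE\,\Gap^*(m)$ in the $(1+\beta)$ choice process, against adaptive balls in $[0,1]^D$, is $\Theta(\Delta)$. With $\beta=1$ in the hypothesis, the same holds for $d\ge2$ choices and for free choice.
\end{corollary}

The lower bound also applies to $0$-$1$ balls, at some loss. The adversary can present the first $\lceil\log_2m\rceil$ binary digits of each entry as separate dimensions. The gap of the real balls exceeds that of their digits by at most $1$. So a gap of $c\Delta-1$ can be forced with $0$-$1$ balls in $D\lceil\log_2m\rceil$ dimensions.

Finally, we show that no rule can control overload and underload together.

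\begin{lemma}\label{lem:under}
Let $n,D\ge2$ and $U\ge0$ satisfy $8n(2U+1)^2<m$. Then an adversary can force $\|x_1(t)\|_\infty>U$ for some $t\le m$.
\end{lemma}
\begin{proof}
Use two dimensions and put $z=x_1+(U+1,-U-1)$. While $\|x_1\|_\infty\le U$, we have $z^1\ge1$ and $z^2\le-1$. So some nonnegative unit vector $v$ has $\ip zv=-\frac18$, and the adversary presents it. If bin $1$ gets the ball, $\|z\|^2$ grows by $(1-\frac1n)(\frac34-\frac1n)\ge\frac1{4n}$. Otherwise it grows by $\frac1{4n}+\frac1{n^2}$. But $\|x_1\|_\infty\le U$ implies $\|z\|^2\le2(2U+1)^2<m/(4n)$.
\end{proof}

\section{$(1+\beta)$ Choice Process in Fixed Dimension}

For fixed $D$, the additive term in Theorem~\ref{thm:upper} exceeds the scalar gap of the $(1+\beta)$ choice process by one logarithm. We remove it with a different rule. Each bin absorbs its own noise, and moves to a larger scale if the adversary overwhelms it. In this section constants may depend on $D$.

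\subsection{Markov Chain Specification}

Let $C_D$ be a large constant, and set
\[
q=3D,\qquad\rho=C_D\Big(\frac{\ln(nm)}\beta+\frac{\sqrt m}n\Big),\qquad
R_\ell=8^\ell\rho,\qquad \epsilon_\ell=4^{-\ell},\qquad \kappa_\ell=\frac{\beta}{8R_\ell\sqrt q}.
\]
Each bin is in a \emph{phase} $\ell\ge0$, initially $0$. In phase $\ell$, the entry $v^a$ lies in \emph{band} $0$, $1$ or $2$ according as it belongs to $(\epsilon_\ell,1]$, $(\epsilon_\ell^2,\epsilon_\ell]$ or $[0,\epsilon_\ell^2]$. Define $u_\ell\in[0,1]^q$ by $u_\ell^{a,h}=v^a/\epsilon_\ell^h$ if $v^a$ lies in band $h$, and $u_\ell^{a,h}=0$ otherwise.

Bin $i$ keeps a vector $z_i\in\RR^q$ and counters $c_i^{a,h}$ for $h=0,1,2$, all initially zero. With $\ell$ the phase of bin $i$, a step is as follows.
\begin{itemize}
\item The counter $c_i^{a,h}$ \emph{signals} if $h\le1$, the entry $v^a$ lies in band $h$, and $c_i^{a,h}>0$. Let $g_i$ indicate that some counter of bin $i$ signals.
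\item Allocate the ball with bias $b_i=-\kappa_\ell\ip{z_i}{u_\ell}-\beta g_i/4$.
\item Add $(\xi_i-\kappa_\ell\ip{z_i}{u_\ell}/n)\,u_\ell$ to $z_i$. For each $a$, add $(\xi_i+b_i/n)v^a$ to $c_i^{a,h}$, where $h$ is the band of $v^a$.
\item If now $\|z_i\|>R_\ell$, the bin \emph{completes} phase $\ell$. It enters phase $\ell+1$ and resets $z_i$ to zero. The counters are kept.
\end{itemize}
At the start of a step $|\kappa_\ell\ip{z_i}{u_\ell}|\le\beta/8$, so the bias is admissible. In~\eqref{eq:y} we have $y_i^a=\sum_hc_i^{a,h}$.

\subsection{Upper Bound On the Gap}

The first lemma says that the adversary needs about $nR_\ell^2$ balls for each bin that it drives through phase $\ell$. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:exit}
There is a constant $C'$, depending only on $D$, such that the following holds whenever $\beta R_\ell\ge C'\ln n$. With probability at least $1-e^{-\beta R_\ell/C'}$, at most $C'm/(nR_\ell^2)$ bins complete phase $\ell$.
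\end{lemma}

\begin{lemma}\label{lem:wall}
With probability at least $1-1/(2nm)$, every counter with $h\le1$ stays at most $\rho$.
\end{lemma}
\begin{proof}
Let $\theta=\beta/16$. If such a counter $c$ is positive and is updated, then it signals, so $b_i\le-\beta/8$. By~\eqref{eq:noise} and~\eqref{eq:mgf},
\[
\EE e^{\theta c'}\le e^{\theta c}\exp\big(\theta v^a(2\theta-\beta/8)/n\big)=e^{\theta c}.
\]
If $c\le0$, then $e^{\theta c}$ grows by at most $1$. Apply~\eqref{eq:ville} to the sum of the $2nD$ terms $e^{\theta c}$.
\end{proof}

\begin{lemma}\label{lem:fall}
Assume the event of Lemma~\ref{lem:wall}. Then $y_i^a\le6\rho$ at all times. If bin $i$ is in phase $\ell$, then also $y_i^a\ge-O(32^\ell\rho)$.
\end{lemma}
\begin{proof}
Throughout phase $\ell$ we have $\|z_i\|\le R_\ell+\sqrt q\le2R_\ell$. The change of $c_i^{a,h}$ since the start of the phase equals
\begin{equation}\label{eq:phase}
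\epsilon_\ell^h\,z_i^{a,h}-\frac{\beta}{4n}\sum g_iv^a,
\end{equation}
where the sum runs over the steps of the phase with $v^a$ in band $h$. Hence $c_i^{a,2}\le\sum_\ell2\epsilon_\ell^2R_\ell=4\rho$, and the first claim follows.

Suppose that $c_i^{a,h}$ signals $N\ge1$ times in phase $\ell$. At each of these steps $v^a>\epsilon_\ell^{h+1}$. Just before the last one,~\eqref{eq:phase} gives
\[
0<\rho+\epsilon_\ell^hR_\ell-(N-1)\frac{\beta}{4n}\epsilon_\ell^{h+1}.
\]
So $\beta N/4n\le1+\rho/\epsilon_\ell^2+R_\ell/\epsilon_\ell\le3\cdot32^\ell\rho$. Only $2D$ counters of the bin can signal, so $\frac\beta{4n}\sum g_i\le6D\cdot32^\ell\rho$ over the whole phase. By~\eqref{eq:phase}, the phase lowers $y_i^a$ by $O(32^\ell\rho)$. Summing over the phases gives the second claim.
\end{proof}

\begin{theorem}[Fixed $D$ Case]\label{thm:fixed}
Fix $D\ge2$. For all $n\ge2$, $m\ge1$ and $0<\beta\le1$, and against every adaptive adversary, this rule has
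\[
\Gap^*(m)=O\Big(\frac{\ln(n/\beta)}{\beta}+\frac{\sqrt m}{n}\Big)
\]
with probability at least $1-1/(nm)$, and hence in expectation. The constant depends only on $D$.
\end{theorem}
\begin{proof}
For $C_D$ large, Lemma~\ref{lem:exit} applies to every phase, with total failure probability at most $1/(2nm)$. It shows that at most $64^{-\ell}n$ bins reach phase $\ell$. By Lemmas~\ref{lem:wall} and~\ref{lem:fall},
\[
\bar y^a\ge-\sum_\ell64^{-\ell}\,O(32^\ell\rho)=-O(\rho),
\]
and so $x_i^a=y_i^a-\bar y^a\le O(\rho)$. Finally, $\ln m\le2\ln(n/\beta)+2\beta\sqrt m/n$.
\end{proof}

\subsection{Lower Bound}

\begin{corollary}
Fix $D\ge2$ and $0<\beta<1$. For all $m\ge n\ln n$, the optimal value of $\EE\,\Gap^*(m)$ in the $(1+\beta)$ choice process, against adaptive balls in $[0,1]^D$, is $\Theta(\ln n+\sqrt m/n)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:fixed} and Lemma~\ref{lem:two}, it remains to force a gap of $\Omega(\ln n)$ for large $n$. We repeat the scalar argument of~\cite{PTW}. For each fixed $A$ and each sufficiently small fixed $c>0$, throwing $cn\ln n$ balls uniformly puts at least $Ac\ln n$ in some bin with probability $1-o(1)$~\cite{RS}.

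Take $A=4/(1-\beta)$ and present $2cn\ln n/(1-\beta)\le m$ copies of $e_1$. With probability $1-o(1)$, at least $cn\ln n$ of them are offered a single bin. Some bin then holds twice the average load, whatever the rule.
\end{proof}

\section{Conclusions \& Future Work}

Against an adaptive adversary and under heavy load, the optimal gap has order $\sqrt{m\min(n,D)\ln D}/n$. In that range an occasional second choice is as good as a free choice, up to a constant factor. In fixed dimension, two choices keep the gap at $O(\ln n)$ for $n^2\ln^2n$ balls, and no rule does so for a larger order of $m$.

Three questions remain open. For two choices and $m\le n^2$, we do not know whether the $O(\ln n)$ bound in fixed dimension can be lowered to $O(\ln\ln n)$. For growing $D<n$, we have not determined the optimal gap in the range where the additive term of Theorem~\ref{thm:upper} dominates. Finally, our rules maintain auxiliary state for all bins. It would be useful to match their bounds with a rule that sees only the ball and the loads of the sampled bins.

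\appendix
\section{Proof of Lemma~\ref{lem:exit}}\label{app}

Drop the index $\ell$. Let $\chi_i(t)$ indicate that bin $i$ is in this phase during step $t$, and let $\tau_i$ be the step at which it completes the phase. Take $z_i=0$ before the phase begins. For $t\le\tau_i$, before any reset,
\[
z_i(t)=A(t)z_i(t-1)+\chi_i(t)\xi_i(t)u(t),\qquad A(t)=\mathrm{Id}-\tfrac\kappa nu(t)u(t)^T .
\]
We may assume $\kappa q\le1$. Put $B(t)=A(1)\cdots A(t)$ and $V=2\kappa qm/n$. All singular values of $B(t)$ lie in $[e^{-V},1]$.

\paragraph{Test vectors.}
For $\theta\in\RR^q$ put $\theta(t)=B(t)^{-1}\theta$. This vector is known before the bin of step $t$ is drawn. Since $\theta(t-1)=A(t)\theta(t)$, its norm is nondecreasing. Using also $A^2\preceq\mathrm{Id}-\frac\kappa nuu^T$, we get for $t\le\tau_i$
\begin{equation}\label{eq:test}
\ip{\theta(t)}{z_i(t)}=\sum_{s\le t}\chi_i(s)\xi_i(s)\ip{\theta(s)}{u(s)},\qquad
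\sum_{s\le t}\ip{\theta(s)}{u(s)}^2\le\frac n\kappa\|\theta(t)\|^2 .
\end{equation}
Fix $k\le n$ distinct bins $i_1,\dots,i_k$ and vectors $\theta_1,\dots,\theta_k$. Let $\lambda=\kappa R/8$, and put
\[
\alpha_j(s)=\chi_{i_j}(s)\ip{\theta_j(s)}{u(s)}\mathbf 1_{\|\theta_j(s)\|\le1},\qquad
M=\exp\sum_{s\le m}\sum_{j\le k}\Big(\lambda\alpha_j(s)\xi_{i_j}(s)-\frac{2\lambda^2}n\alpha_j(s)^2\Big).
\]
Since $\|\xi\|_1\le2$, we have $|\lambda\sum_j\alpha_j\xi_{i_j}|\le2\lambda\sqrt q\le1$. So~\eqref{eq:noise} and~\eqref{eq:mgf} give $\EE M\le1$.

Consider an outcome in which $k$ bins complete the phase. List them as $i_1,\dots,i_k$ so that their completion times satisfy $t_1\ge\dots\ge t_k$. Let $O_j$ be the ball of radius $\frac14$ about $\frac34z_{i_j}(t_j)/\|z_{i_j}(t_j)\|$. Call $(\theta_1,\dots,\theta_k)$ \emph{good} if $\theta_j\in B(t_j)O_j$ for every $j$. A good tuple has $\|\theta_j(t_j)\|\le1$ and $\ip{\theta_j(t_j)}{z_{i_j}(t_j)}\ge R/2$. By~\eqref{eq:test}, it satisfies
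\begin{equation}\label{eq:big}
M\ge\exp\big(k(\lambda R/2-2\lambda^2/\kappa)\big)=\exp(k\kappa R^2/32).
\end{equation}

\paragraph{A prior for the test vectors.}
We construct one distribution $\mu$ that gives the good set substantial mass in every such outcome. Put $G_j=e^{-2V}\mathrm{Id}+\sum_{l\le j}\theta_l\theta_l^T$. Under $\mu$, the conditional density of $\theta_j$ given its predecessors is
\[
\frac{c_q}{\sqrt{\det G_{j-1}}}\big(1+\theta_j^TG_{j-1}^{-1}\theta_j\big)^{-q}
=\frac{c_q}{\sqrt{\det G_{j-1}}}\Big(\frac{\det G_{j-1}}{\det G_j}\Big)^q,
\]
where the normalizing constant $c_q$ depends only on $q$.

For a good tuple and $l<j$, we have $\|\theta_l(t_j)\|\le\|\theta_l(t_l)\|\le1$. Hence $B(t_j)^{-1}G_{j-1}B(t_j)^{-T}\preceq n\,\mathrm{Id}$, and so $\sqrt{\det G_{j-1}}\le n^{q/2}\det B(t_j)$. Also $G_k\preceq(n+1)\mathrm{Id}$. The ratios of determinants telescope, so on the good set the joint density is at least
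\[
\Big(\frac{e^{-2V}}{n+1}\Big)^{q^2}\prod_{j\le k}\frac{c_q}{n^{q/2}\det B(t_j)} .
\]
The good set has volume $\prod_j\mathrm{vol}(O_j)\det B(t_j)$, and the determinants cancel. Therefore
\[
n^{-k}\mu(\text{good})\ge\exp\big(-C_1(k\ln n+V)\big)
\]
for a constant $C_1$ depending only on $q$.

\paragraph{Conclusion.}
Let $\widetilde M$ be the average of $M$ over all ordered $k$-tuples of distinct bins and over $\mu$. Then $\EE\widetilde M\le1$. Take $k=\lfloor128C_1V/(\kappa R^2)\rfloor+1$, so that $k-1\le256\,qC_1m/(nR^2)$. If $k>n$, there is nothing to prove.

For $C'$ large, the hypothesis gives $\kappa R^2=\beta R/(8\sqrt q)\ge128C_1\ln n$. If $k$ bins complete the phase, then~\eqref{eq:big} yields
\[
\widetilde M\ge\exp\big(k\kappa R^2/32-C_1k\ln n-C_1V\big)\ge\exp(\kappa R^2/64).
\]
By Markov's inequality this has probability at most $e^{-\kappa R^2/64}\le e^{-\beta R/C'}$. \qed

\end{document}
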